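# Steiner Network Polyhedra and Packings for Series-Parallel Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Steiner network of a digraph is a set of arcs containing a dipath for each of a list of ordered pairs of nodes, called demands. We determine all demand patterns for which the dicut and nonnegativity inequalities describe the dominant of the Steiner network polytope on every series-parallel digraph. They are the patterns in which each demand lies on a directed circuit of demands, the in- and out-stars, the patterns with at most two demands, and the transitive triangle. For these patterns and digraphs, the maximum number of arc-disjoint Steiner networks also equals the minimum size of a dicut separating a demand. Hadjar's theorem is the polyhedral statement for one strongly connected group of terminals, and the case of stars was known. We also describe the Steiner strongly connected subgraph polytope and the $\ell$-arc-connected spanning subgraph polytope of a series-parallel digraph.

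**Key Words:** Steiner networks, Steiner equivalent subgraphs, dicuts, packing, series-parallel graphs, polyhedra.

**Résumé**

Nous caractérisons les graphes de demandes pour lesquels les inégalités de coupe et de non-négativité décrivent le dominant du polytope des réseaux de Steiner dans tout graphe orienté série-parallèle. Dans ces cas, une relation min-max entière relie réseaux disjoints et coupes. Nous décrivons aussi deux polytopes voisins pour la même classe de graphes.

## 1 Introduction

Let $G=(V,A)$ be a loopless digraph, possibly with parallel arcs. A *demand digraph* $H=(S,D)$ is a digraph with $D\neq\emptyset$ and without loops, parallel arcs or isolated nodes. Its nodes are the *terminals* and its arcs are the *demands*. When $S\subseteq V$, a *Steiner network* is a set $F\subseteq A$ that contains an $st$-dipath for every $(s,t)\in D$. We write $SNP(G,H)$ for the convex hull of the incidence vectors of the Steiner networks, and $DSNP(G,H)=SNP(G,H)+\mathbb R^A_+$ for its dominant.

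For $W\subseteq V$, the *dicut* $\delta^+(W)$ consists of the arcs leaving $W$; arcs may also enter $W$. It is a *demand dicut* if some demand leaves $W$. The incidence vectors of the Steiner networks are the integer solutions of

$$x(\delta^+(W))\ge 1\quad\text{for every demand dicut }\delta^+(W),\tag{1}$$
$$x(e)\ge 0\quad\text{for every }e\in A,\tag{2}$$
$$x(e)\le 1\quad\text{for every }e\in A.\tag{3}$$

Let $P(G,H)$ be the polytope (1)–(3) and $DP(G,H)$ the polyhedron (1)–(2).

Given capacities $x\in\mathbb Z^A_+$, a *$k$-packing* is a list $F_0,\dots,F_{k-1}$ of arc sets such that each arc $e$ belongs to at most $x(e)$ of them. We say that $(G,H)$ *packs* if, for all $k\ge1$ and $x\in\mathbb Z^A_+$, there is a $k$-packing of Steiner networks whenever all demand dicuts have capacity at least $k$. This integer decomposition property implies $DSNP(G,H)=DP(G,H)$.

A digraph is *series-parallel* if its underlying graph has no $K_4$ minor. Hadjar [9] proved that $DSNP(G,H)=DP(G,H)$ when $G$ is strongly connected and series-parallel and $H$ is the complete digraph on $S$. The Steiner networks are then the Steiner equivalent subgraphs. The case $S=V$ is due to Chopra [5]. For Steiner arborescences, where all demands have the same tail, the equality goes back to Prodon, Liebling and Gröflin [12]; see also Goemans [7]. Yin, Wang, Li, Wang and Xue [15] proved the packing property in that case. Lee and Wakabayashi [11] proved Woodall's conjecture on packing dijoins for series-parallel digraphs. In general digraphs, it is NP-complete to decide whether two arc-disjoint strongly connected spanning subgraphs exist [2]. For undirected series-parallel graphs, cut descriptions are known for even connectivity requirements attached to the nodes [1, 10], and the Steiner forest problem is polynomially solvable [3].

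We strengthen Hadjar's theorem in two ways. We replace the polyhedral equality by the packing property, and we find the exact range of demand digraphs for which either one holds. Consider the following types.

* **Type I.** Every demand lies on a directed circuit of $H$.
* **Type II.** All demands have the same tail, or all have the same head.
* **Type III.** There are at most two demands, or $D=\{(s,r),(r,t),(s,t)\}$.

Type I allows any number of groups of terminals. Each group must be strongly connected, and different groups may share arcs. Hadjar's setting is that of one group.

In Section 2 we show that $(G,H)$ packs whenever $G$ is series-parallel and $H$ has one of these types. For every other $H$, we show that $DP(G,H)$ has a fractional extreme point for some strongly connected series-parallel $G$. Type II is quoted from [15]. The other cases are proved here, without using Hadjar's theorem, although we also work at a node with two neighbours as in [9]. Section 3 treats the dominant of the demand dicut polytope. Section 4 describes two related polytopes of series-parallel digraphs, one of which was given only an integer formulation in [9]. Section 5 discusses the limits of the results.

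We finish with some notation. The indices $0,\dots,k-1$ of a packing are its *colours*. Two nodes are *linked* in colour $i$ if they lie in the same strong component of $(V,F_i)$. For given capacities, $\lambda(u,w)$ is the maximum value of a flow from $u$ to $w$, with $\lambda(u,u)=\infty$. We put

$$\mu(u,w)=\min\{\lambda(u,w),\lambda(w,u)\},\qquad \mu_h(u,w)=\min\{h,\mu(u,w)\}.$$

We use freely that $\lambda(u,w)\ge\min\{\lambda(u,t),\lambda(t,w)\}$, and the same inequality for $\mu$. Finally, $z^+=\max\{z,0\}$.

## 2 $SNP(G,H)$ and $DSNP(G,H)$ for series-parallel digraphs

We begin with the tools needed for the main theorem.

A *2-tree* is built from one edge by repeatedly adding a node adjacent to both ends of an existing edge. Every simple $K_4$-minor-free graph with at least two nodes is a spanning subgraph of a 2-tree [14]. Call a digraph *full* if it arises from a 2-tree, whose edges may be repeated, by replacing each edge with two anti-parallel arcs. We still call such a pair of arcs an *edge*.

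**Remark 1** *Arcs of capacity zero do not affect packings, so we may assume that $G$ is full when constructing one. A full digraph consists of one edge, or has two parallel edges, or has at least two nodes that have two neighbours and are incident with exactly two edges.*

Our inductions are on the number of edges. Two parallel edges are *merged* by adding their capacities in each direction, which does not change $\lambda$.

Now let $v$ be incident with exactly two edges $av$ and $vb$, where $a\ne b$. We always write

$$\alpha=x(a,v),\qquad \beta=x(v,b),\qquad \alpha'=x(v,a),\qquad \beta'=x(b,v).$$

Let $G'$ be obtained from $G-v$ by adding a new edge $g$ between $a$ and $b$. It is full and has fewer edges than $G$. The *standard capacities* of $g$ are $\min\{\alpha,\beta\}$ from $a$ to $b$ and $\min\{\alpha',\beta'\}$ from $b$ to $a$. They preserve $\lambda$ between the nodes other than $v$.

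**Lemma 1** *For every node $w\ne v$, we have $\max\{\mu(w,a),\mu(w,b)\}\ge\mu(w,v)$.*

**Proof.** We may assume $w\notin\{a,b\}$. Let $t=\mu(w,v)$. Take a family of $t$ dipaths from $w$ to $v$ and a family of $t$ dipaths from $v$ to $w$, each family respecting the capacities. Let $i$ dipaths of the first family end with $(a,v)$, and let $j$ of the second start with $(v,a)$. Exchanging $a$ and $b$ if necessary, we have $i+j\ge t$.

Stop the $i$ dipaths of the first family at $a$, and extend the other $t-i\le j\le\alpha'$ by the arc $(v,a)$, which this family does not use. This gives $\lambda(w,a)\ge t$. Since $t-j\le i\le\alpha$, the second family gives $\lambda(a,w)\ge t$ in the same way. □

The induction must control how often an edge is used in both directions by the same colour. The *overlap* of an edge in a packing is the number of colours containing both of its arcs. An edge with arcs $e,e'$ is *$\rho$-thin* if its overlap is at most $(x(e)+x(e')-\rho)^+$. A $\rho$-thin edge is also $\rho'$-thin for every $\rho'\le\rho$.

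**Lemma 2** *Suppose that two parallel edges have been merged, and that the merged edge is $\rho$-thin in a packing. Then its uses can be distributed between the two original edges, within their capacities, so that both are $\rho$-thin.*

**Proof.** Let the edges be $\{e_1,e_1'\}$ and $\{e_2,e_2'\}$, with $e_1$ parallel to $e_2$. Consider first the $z$ colours that use both directions. As long as the capacities allow, give such a colour either $e_1,e_2'$ or $e_2,e_1'$.

Suppose that some of these colours remain. Then one of $e_1,e_2'$ is exhausted, and so is one of $e_2,e_1'$, while some capacity remains in each direction. Hence both arcs of one edge, say $e_2$ and $e_2'$, are exhausted. Exactly $x(e_2)+x(e_2')$ colours have been served. The number remaining is

$$z-x(e_2)-x(e_2')\le x(e_1)+x(e_1')-\rho,$$

and we give them $e_1,e_1'$.

Finally, serve the colours that use only one direction from the remaining capacity. □

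The next lemma is the main step. It may give $g$ less than its standard capacities, in order to keep arcs in reserve for attaching $v$.

**Lemma 3** *Let $v,a,b$ be as above and let $h\ge0$ be an integer. The edge $g$ can be given nonnegative integer capacities with the following properties.*

*(A) For all nodes $u,w\ne v$, the value $\mu(u,w)$ is the same in $G'$ as in $G$.*

*(B) Consider a $k$-packing of $G'$ and sets of colours $R\subseteq K$ with $|K|\ge h$ and $|R|\ge\mu_h(a,b)$. Suppose that $a$ and $b$ are linked in every colour of $R$, that only colours of $R$ use $g$, and that $g$ is $\mu_h(a,b)$-thin. Then $G$ has a $k$-packing that agrees with the given one on $G-v$, keeps linked nodes linked in each colour, and satisfies:*

* *(B1) $v$ is linked to both $a$ and $b$ in at least $\min\{\mu_h(a,v),\mu_h(b,v)\}$ colours of $R$;*
* *(B2) for each $u\in\{a,b\}$, the node $v$ is linked to $u$ in at least $\mu_h(u,v)$ colours of $K$, and the edge $uv$ is $\mu_h(u,v)$-thin.*

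**Proof.** Let $L$ and $L'$ be the values of $\lambda(a,b)$ and $\lambda(b,a)$ in $G-v$. By considering the side of a dicut on which the third of the nodes $a,b,v$ lies, we obtain in $G$

$$\begin{aligned}
\lambda(a,b)&=L+\min\{\alpha,\beta\}, &\lambda(b,a)&=L'+\min\{\alpha',\beta'\},\\
\lambda(a,v)&=\alpha+\min\{\beta',L\}, &\lambda(v,a)&=\alpha'+\min\{\beta,L'\},\\
\lambda(v,b)&=\beta+\min\{\alpha',L\}, &\lambda(b,v)&=\beta'+\min\{\alpha,L'\}.
\end{aligned}$$

Put

$$\sigma=\min\{\alpha+\beta',\alpha'+\beta\},\quad \theta_a=\min\{\alpha+L,\alpha'+L'\},\quad \theta_b=\min\{\beta+L,\beta'+L'\}.$$

Then $\mu(a,b)=\min\{\theta_a,\theta_b\}$, $\mu(a,v)=\min\{\sigma,\theta_a\}$ and $\mu(b,v)=\min\{\sigma,\theta_b\}$. By symmetry, assume $\theta_a\ge\theta_b$. Define

$$s=\mu_h(b,v),\qquad m=\mu_h(a,v)-s,\qquad \bar\alpha=\alpha-m,\qquad \bar\alpha'=\alpha'-m.$$

We have $m\ge0$ and $s\le\mu_h(a,b)$. Since $\sigma\ge s+m$,

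$$\bar\alpha+\beta'\ge s,\qquad \bar\alpha'+\beta\ge s.\tag{4}$$

If $m>0$, then $\min\{h,\sigma,\theta_a\}>\min\{h,\sigma,\theta_b\}$, so $s=\theta_b$. Reversing all arcs if necessary, we then assume $s=\beta+L$. From $\theta_a\ge s+m$ and (4) we get

$$\bar\alpha\ge\beta,\qquad \bar\alpha'\ge L,\qquad \bar\alpha'+L'\ge s,\qquad \bar\alpha+\bar\alpha'\ge s\qquad(\text{if }m>0).\tag{5}$$

In particular, $\bar\alpha$ and $\bar\alpha'$ are always nonnegative. Give $g$ the capacity $p=\min\{\bar\alpha,\beta\}$ from $a$ to $b$ and the capacity $p'=\min\{\bar\alpha',\beta'\}$ from $b$ to $a$.

*Proof of (A).* There is nothing to prove if these are the standard capacities. Otherwise $m>0$, $p=\beta$ is standard, and $p'=\bar\alpha'$ is below its standard value. By (5), $p+p'\ge\beta+L=s$.

Write $d(W)$ for the capacity of $\delta^+(W)$ in $G'$. Let $u,w\neq v$ be distinct, let $t=\mu(u,w)$ in $G$, and let $W\subseteq V\setminus\{v\}$ contain exactly one of $u,w$. It suffices to show $d(W)\ge t$. Only the case $b\in W$, $a\notin W$ is affected by the reduction. There $d(W)\ge p'+L'\ge s$, so we may assume $t>s$.

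Choose $X$ with $a\in X$, $b\notin X$ and $d(X)=p+L=s$. This dicut is unaffected by the reduction and $s<t$, so $X$ contains both or neither of $u,w$. Hence one of $X\cap W$ and $X\cup W$ contains exactly one of $u,w$. Its dicut contains no arc of $g$ and therefore has capacity at least $t$. Since $g$ joins $X\setminus W$ to $W\setminus X$, counting arcs gives

$$d(X)+d(W)\ge d(X\cap W)+d(X\cup W)+p+p'\ge t+s.$$

Thus $d(W)\ge t$.

*Proof of (B).* Let $Q,Q'\subseteq R$ be the sets of colours using $g$ from $a$ to $b$ and from $b$ to $a$, respectively. Put $z=|Q\cap Q'|$. Since $s\le\mu_h(a,b)$, we have $|R|\ge s$ and $z\le(p+p'-s)^+$.

As long as $|Q\cup Q'|<s$ and it is possible to keep $|Q|\le p$ and $|Q'|\le p'$, add a colour of $R\setminus(Q\cup Q')$ to one of the two sets. This does not change $z$. Now remove $g$. Give the dipath $a,v,b$ to the colours of $Q$, and the dipath $b,v,a$ to those of $Q'$. Linked nodes remain linked. Both edges at $v$ have overlap $z$.

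Suppose that still $|Q\cup Q'|<s$. Then $|Q|=p$, $|Q'|=p'$ and $p+p'-z<s$. The bound on $z$ forces $z=0$, so $p+p'<s$. By (4), the pair $(p,p')$ equals $(\beta,\beta')$ or $(\bar\alpha,\bar\alpha')$.

In the first case, give both arcs of $av$ to $s-p-p'$ colours of $R\setminus(Q\cup Q')$. By (4), the arc $(a,v)$ is then used $s-p'\le\bar\alpha$ times, and $(v,a)$ is used $s-p\le\bar\alpha'$ times. The overlap of $av$ is $s-p-p'\le\bar\alpha+\bar\alpha'-s$. In the second case, do the same with the edge $vb$, using $s-p'\le\beta$ and $s-p\le\beta'$.

In all cases we have reached the following situation.

* There is a set $R^*\subseteq R$ of at least $s$ colours, each with an arc entering $v$ and an arc leaving $v$. The other colours have no arc at $v$.
* The arcs at $v$ respect the capacities $\bar\alpha,\bar\alpha',\beta,\beta'$.
* The overlaps of $av$ and $vb$ are at most $(\bar\alpha+\bar\alpha'-s)^+$ and $(\beta+\beta'-s)^+$, respectively.

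In each colour of $R^*$, the node $v$ is linked to $a$ and $b$. This proves (B1), and it proves (B2) except when $u=a$ and $m>0$.

If $m>0$, give both arcs of $av$ to $(s+m-|R^*|)^+\le m$ colours of $K\setminus R^*$. These colours exist because $s+m\le h\le|K|$, and the capacities $\alpha,\alpha'$ are respected. Now $v$ is linked to $a$ in at least $s+m=\mu_h(a,v)$ colours of $K$. By (5), the overlap of $av$ is at most

$$\bar\alpha+\bar\alpha'-s+m=\alpha+\alpha'-\mu_h(a,v).\qquad\square$$

For type III we need to divide pairs of integers evenly. A *balanced split* of $(p,q)\in\mathbb Z^2$ is a list of $k$ integer pairs $(p_i,q_i)$ with sum $(p,q)$ such that $p_i$, $q_i$ and $p_i+q_i$ differ by less than one from $p/k$, $q/k$ and $(p+q)/k$, respectively. The notion is invariant under exchanging the two coordinates and under negating both.

**Lemma 4** *(a) The balanced splits of $(p,q)$ are exactly the reorderings of the* canonical split

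$$p_i=\left\lfloor\frac{p+i}{k}\right\rfloor,\qquad q_i=\left\lceil\frac{q-i}{k}\right\rceil\qquad(0\le i<k).$$

*(b) Every balanced split of $(p+\tilde p,q+\tilde q)$ is the termwise sum of a balanced split of $(p,q)$ and one of $(\tilde p,\tilde q)$.*

**Proof.** (a) The canonical split has sum $(p,q)$. It is balanced because $kp_i-p\in[i-k+1,i]$ and $kq_i-q\in[-i,k-1-i]$.

In any balanced split, the sizes of $I=\{i:p_i>\lfloor p/k\rfloor\}$ and $J=\{i:q_i>\lfloor q/k\rfloor\}$ are determined by $p$ and $q$. No two sums $p_i+q_i$ differ by two, so $I$ and $J$ are disjoint or together cover all indices. Hence $|I\cap J|=(|I|+|J|-k)^+$, which determines the split up to order.

(b) This is a standard matrix rounding argument. Let $z=(p,q,\tilde p,\tilde q)$. Let $M$ be the matrix of the nine linear forms given by the four coordinates, their total, and the sums $p+q$, $\tilde p+\tilde q$, $p+\tilde p$, $q+\tilde q$. It is the incidence matrix of a union of two laminar families, so it is totally unimodular [13, Theorem 41.11].

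By the theorem of Baum and Trotter [4], if $M$ is totally unimodular, an integer vector $z$ is a sum of $k$ integer vectors $z^i$ with $\lfloor Mz/k\rfloor\le Mz^i\le\lceil Mz/k\rceil$. This gives balanced splits of $(p,q)$ and $(\tilde p,\tilde q)$ whose termwise sum is balanced. By (a), a common reordering makes this sum the prescribed split. □

We can now prove the main theorem.

**Theorem 1** *For a demand digraph $H=(S,D)$, the following are equivalent.*

*(a) $(G,H)$ packs for every series-parallel digraph $G$ whose node set contains $S$.*

*(b) $DSNP(G,H)=DP(G,H)$ for every strongly connected series-parallel digraph $G$ whose node set contains $S$.*

*(c) $H$ is of type I, II or III.*

**Proof.** *(a) implies (b).* Let $\bar x$ be an extreme point of $DP(G,H)$, and choose $k$ so that $k\bar x$ is integer. A $k$-packing for the capacities $k\bar x$ shows that $\bar x$ dominates an average of incidence vectors of Steiner networks. The other inclusion is clear.

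*(c) implies (a).* For type II we use the following theorem [15, Theorem 8]. If a directed multigraph has no $K_4$ minor in its underlying graph and contains $k$ arc-disjoint $rt$-dipaths for each node $t$ of a set $T$, then it contains $k$ arc-disjoint trees, each connecting $r$ to all of $T$ by dipaths. We apply it after replacing each arc $e$ by $x(e)$ copies, and after reversing all arcs if the demands have a common head.

For the other types, let $G$ be full, $x\in\mathbb Z_+^A$ and $k\ge1$.

**Claim 1** *There is a $k$-packing such that*

*(i) any two nodes $u,w$ that are adjacent or satisfy $\mu(u,w)\ge k$ are linked in at least $\mu_k(u,w)$ colours;*

*(ii) every edge with ends $u,w$ is $\mu_k(u,w)$-thin.*

**Proof.** If $G$ is one edge $uw$, give both arcs to $\mu_k(u,w)$ colours. Each arc has at least this capacity, so (ii) holds. If $G$ has parallel edges, merge two of them and apply induction and Lemma 2.

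Otherwise take $v,a,b$ as above. Give $g$ the capacities of Lemma 3 with $h=k$, and apply induction to $G'$. Let $K$ be the set of all colours, and let $R$ consist of those in which $a$ and $b$ are linked. In a colour outside $R$, an arc of $g$ lies on no circuit, so we may delete it. By (A), all hypotheses of (B) now hold.

The resulting packing of $G$ satisfies (ii). It satisfies (i) for all pairs not containing $v$, and for the pairs $a,v$ and $b,v$. Finally, let $w\neq v$ satisfy $\mu(v,w)\ge k$. Lemma 1 gives $u\in\{a,b\}$ with $\mu(u,w)\ge k$, and then also $\mu(u,v)\ge k$. So $u$ is linked to both $v$ and $w$ in every colour. □

Suppose that $H$ is of type I and all demand dicuts have capacity at least $k$. Then $\lambda(s,t)\ge k$ for each demand $(s,t)$. Following a circuit of $H$ through $(s,t)$ gives $\lambda(t,s)\ge k$ as well. Hence every colour in Claim 1 is a Steiner network.

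For type III, fix a reference orientation of the set $E$ of edges. We regard vectors of $\mathbb Z^E$ as signed flows.

**Claim 2** *Let $p,q\in\mathbb Z^E$ have net outflow divisible by $k$ at every node. Then there are $p_i,q_i\in\mathbb Z^E$, for $0\le i<k$, that form a balanced split of $(p,q)$ on every edge, and whose net outflows at every node are $1/k$ times those of $p$ and $q$, respectively.*

**Proof.** The statement does not depend on the reference orientation. If there is one edge, divide by $k$. If there are two parallel edges, orient them alike, add their values, and apply induction and Lemma 4(b).

Otherwise take $v,a,b$, and orient the edges from $a$ to $v$ and from $v$ to $b$. Then $(p,q)(vb)=(p,q)(av)+kc$ for some $c\in\mathbb Z^2$. Orient $g$ from $a$ to $b$ and give it the value $(p,q)(av)$. This adds $kc$ to the net outflows at $b$, so induction applies to $G'$. Use the split obtained for $g$ on $av$, and the same split translated by $c$ on $vb$. □

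**Claim 3** *If $H$ is of type III, then $(G,H)$ packs.*

**Proof.** The demand $(s,t)$ of a transitive triangle is implied by the other two. It thus suffices to treat two demands $(s_1,t_1)$ and $(s_2,t_2)$, possibly equal.

Suppose that all demand dicuts have capacity at least $k$. For $j=1,2$, take an integer $s_jt_j$-flow $f_j\le x$ of value $k$. On an edge with forward arc $e$ and backward arc $e'$, put

$$p=f_1(e)-f_1(e'),\qquad q=f_2(e')-f_2(e).$$

Apply Claim 2. Then $p_i$ is a signed unit $s_1t_1$-flow and $-q_i$ is a signed unit $s_2t_2$-flow. Let $F_i$ consist of the arcs in whose direction at least one of these two flows is positive. Each $F_i$ is a Steiner network.

Fix an edge, and number the colours so that its split is canonical. On this edge,

$$\max\{0,p_i,-q_i\}=\left\lfloor\frac{\max\{0,p,-q\}+i}{k}\right\rfloor .$$

These integers sum to $\max\{0,p,-q\}\le x(e)$, so at most $x(e)$ colours contain $e$. Reversing the reference orientation gives the bound for $e'$. □

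*(b) implies (c).* Assume that $H$ satisfies (b). Taking the transitive closure of $H$, without loops, changes neither the Steiner networks nor the demand dicuts. If the closure has one of the three types, then so does $H$. We may therefore assume that $H$ is transitive.

We use two strongly connected digraphs on the nodes $a,b,v_1,v_2$. In both, $v_1$ and $v_2$ are nonadjacent, so both are series-parallel. The table lists all their arcs, with a vector $\bar x$ and a cost vector.

| | cost 1, $\bar x=\frac12$ | cost 0 |
|---|---|---|
| $G_1$ | $(v_1,a),(v_1,b),(v_2,a),(v_2,b),(b,a)$ | $(a,v_1),(a,v_2)$, with $\bar x=1$ |
| $G_2$ | $(v_1,a),(v_1,b),(a,v_2),(b,v_2),(a,b)$ | $(b,v_1),(v_2,a)$, with $\bar x=\frac12$ |

In both digraphs $\bar x$ costs $5/2$. Let $\varphi$ map $S$ to the nodes of $G_j$ so that $\lambda(\varphi(s),\varphi(t))\ge1$, for the capacities $\bar x$, whenever $(s,t)\in D$. Add each terminal $u$ as a new node, joined to $\varphi(u)$ by two anti-parallel arcs of cost 0 with $\bar x=1$. The resulting digraph $G$ is strongly connected and series-parallel, and $\bar x\in DP(G,H)$. So (b) implies:

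> $(*)$ Some arc set $F$ of $G_j$ of cost at most 2 contains a $\varphi(s)\varphi(t)$-dipath for every $(s,t)\in D$.

**Claim 4** *If some demand enters $B\subseteq S$ and none leaves it, then all demands with head outside $B$ have the same tail. If some demand leaves $B$ and none enters it, then all demands with tail outside $B$ have the same head.*

**Proof.** Property (b) is invariant under reversal of all arcs, so we prove only the first assertion. Suppose that two demands with heads outside $B$ have distinct tails $u_1,u_2$. These tails also lie outside $B$. In $G_1$, map $B$ to $b$, each $u_j$ to $v_j$, and all other terminals to $a$. We have $\lambda(a,v_j)\ge1$, $\lambda(v_j,a)\ge1$ and $\lambda(a,b)\ge1$, so $(*)$ applies.

The set $F$ contains an arc leaving $v_1$ and an arc leaving $v_2$. It therefore contains no other arc of cost 1, and in particular no arc leaving $b$. Each $v_j$ must reach a node other than $v_j$ and $b$, so the two arcs are $(v_1,a)$ and $(v_2,a)$. Then no arc of $F$ enters $b$, although a demand enters $B$. □

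**Claim 5** *It is impossible that $S=\{s,t\}\cup U$, where $s,t\notin U$ are distinct and $|U|\ge2$, and that $D$ consists of $(s,t)$ and all $(s,u)$ and $(u,t)$ with $u\in U$.*

**Proof.** In $G_2$, map $s$ to $v_1$, $t$ to $v_2$, and $U$ onto $\{a,b\}$. We have $\lambda(v_1,b)\ge1$, $\lambda(b,a)\ge1$ and $\lambda(a,v_2)\ge1$, so $(*)$ applies.

The arcs of cost 1 in $F$ are one arc leaving $v_1$ and one arc entering $v_2$. Thus $(a,b)\notin F$. Since $v_1$ reaches $b$ and $a$ reaches $v_2$, the two arcs are $(v_1,b)$ and $(a,v_2)$. Then no arc of $F$ leaves $\{v_1,b\}$, although $v_1$ must reach $a$. □

Suppose now that $H$ is of neither type I nor type II. Some demand lies on no circuit. Hence $H$ has a strong component $B$ that is entered but not left by demands, and a different strong component $B'$ that is left but not entered. By Claim 4, every strong component other than $B$ is a single node, and so is every strong component other than $B'$. Thus $H$ is acyclic. As it has no isolated node, Claim 4 applies to each sink and each source.

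Assume that $H$ has two sinks $t_1\ne t_2$. The demands not entering $t_1$ have a common tail $s_2$, and those not entering $t_2$ have a common tail $s_1$. We have $s_1\ne s_2$, since $H$ is not of type II. Hence every demand enters $t_1$ or $t_2$, and $D=\{(s_1,t_1),(s_2,t_2)\}$. The case of two sources is symmetric.

Otherwise $H$ has one source $s$ and one sink $t$. By transitivity, $(s,t)$ is a demand, and so are $(s,u)$ and $(u,t)$ for every $u\in U=S\setminus\{s,t\}$. By Claim 4 with $B=\{t\}$, there is no other demand. Claim 5 gives $|U|\le1$. In every case $H$ is of type III, and the theorem is proved. □

**Corollary 1** *Let $G$ be series-parallel and let $H$ be of type I, II or III. Then $DSNP(G,H)=DP(G,H)$ and $SNP(G,H)=P(G,H)$. A minimum cost Steiner network, if one exists, can be found in polynomial time.*

**Proof.** The proof that (a) implies (b) did not use strong connectivity, so the first equality holds. If $\bar x\in P(G,H)$ and $k\bar x$ is integer, take a $k$-packing of Steiner networks. Add each arc $e$ to further colours until it is used exactly $k\bar x(e)\le k$ times. This gives the second equality. Inequalities (1) are separated by one maximum flow computation per demand, so the last assertion follows from the equivalence of separation and optimization [8]. □

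Taking unit capacities in Theorem 1 gives a min-max relation.

**Corollary 2** *Let $G$ be series-parallel and let $H$ be of type I, II or III. The maximum number of arc-disjoint Steiner networks equals the minimum size of a demand dicut. In particular, every $k$-arc-connected series-parallel digraph has $k$ arc-disjoint strongly connected spanning subgraphs.*

## 3 The demand dicuts in series-parallel digraphs

Assume that $G$ has a Steiner network. Let $DCP(G,H)$ be the dominant of the convex hull of the incidence vectors of the demand dicuts, and put

$$DQ(G,H)=\{y\in\mathbb R^A_+ : y(F)\ge1\text{ for every Steiner network }F\}.$$

The Steiner networks are exactly the arc sets that meet all demand dicuts. By Fulkerson's theorem on blocking polyhedra [6], $DCP(G,H)=DQ(G,H)$ is therefore equivalent to $DSNP(G,H)=DP(G,H)$. Hadjar [9] used this argument for complete $H$. Together with Theorem 1 and Corollary 1, it gives the following.

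**Corollary 3** *The equality $DCP(G,H)=DQ(G,H)$ holds for all series-parallel digraphs $G$ having a Steiner network if and only if $H$ is of type I, II or III.*

## 4 Two related polytopes for series-parallel digraphs

Let $S\subseteq V$ with $|S|\ge2$. A *Steiner strongly connected subgraph* is an arc set that, together with the ends of its arcs, forms a strongly connected digraph containing $S$. Let $SSCSP(G,S)$ be the convex hull of the incidence vectors of these sets. Hadjar [9] observed that the vectors are the integer solutions of (1)–(3), with $H$ complete on $S$, and of

$$x(\delta^+(W))\ge x(e),\qquad x(\delta^+(V\setminus W))\ge x(e),\tag{6}$$

where $S\subseteq W\subsetneq V$ and $e$ has at least one end outside $W$. We show that no further inequalities are needed. An undirected analogue is due to Baïou and Mahjoub [1].

**Theorem 2** *If $G$ is series-parallel, then $SSCSP(G,S)$ is described by (1)–(3), with $H$ complete on $S$, and (6).*

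**Proof.** Fix $r\in S$. For a full digraph with integer capacities and for $k\geq 1$, put $y(u)=\mu_k(r,u)$ and $\pi(u,w)=\min\{y(u),y(w)\}$. Note that $\mu(u,w)\ge\pi(u,w)$.

**Claim 6** *There is a $k$-packing in which every node $u$ is linked to $r$ in at least $y(u)$ colours, and in which every edge $uw$ is $\pi(u,w)$-thin and has both ends linked to $r$ in at least $\pi(u,w)$ colours.*

**Proof.** One edge and parallel edges are treated exactly as in Claim 1. Otherwise, by Remark 1, we can choose $v,a,b$ with $v\ne r$. Assume $y(a)\ge y(b)$ and put $h=y(a)$. We have $\mu(a,b)\ge y(b)$ and $y(b)\ge\min\{y(a),\mu(a,b)\}$. Hence

$$\mu_h(a,b)=y(b)=\pi(a,b).$$

Give $g$ the capacities of Lemma 3 for this $h$. By (A), $y$ is unchanged in $G'$, and we apply induction. Let $K$ consist of the colours in which $a$ is linked to $r$, and $R$ of those in which both $a$ and $b$ are. Deleting the arcs of $g$ from the colours outside $R$ does not alter the strong component of $r$ in any colour. So (B) applies.

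Lemma 1 with $w=r$ gives $h\ge y(v)$. Therefore

$$\mu_h(a,v)\ge y(v)=\pi(a,v)\ge\pi(b,v),\qquad \mu_h(b,v)\ge\pi(b,v).$$

By (B2), both edges at $v$ are thin as required, and at least $y(v)$ colours link both $a$ and $v$ to $r$. By (B1), at least $\pi(b,v)$ colours link both $b$ and $v$ to $r$. □

Let $\bar x$ be a rational solution of the system, and choose $k$ so that $x=k\bar x$ is integer. Make $G$ full by adding arcs of capacity zero. By (1), $y(u)=k$ for all $u\in S$.

We also have $y(u)\ge x(e)$ whenever $u$ is an end of $e$. Indeed, $x(e)\le k$ by (3). If $W$ contains $r$ but not $u$, then both $\delta^+(W)$ and $\delta^+(V\setminus W)$ have capacity at least $x(e)$. This follows from (6) if $S\subseteq W$, and from (1) otherwise.

Take the packing of Claim 6, and keep in each colour only the arcs inside the strong component of $r$. This component always contains $S$. For every arc $e$, it contains both ends of $e$ in at least $x(e)$ colours. Add $e$ to such colours until it is used exactly $x(e)$ times. We obtain $k$ Steiner strongly connected subgraphs whose incidence vectors have average $\bar x$. □

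When all nodes are terminals, we can also treat higher connectivity with bounds on the arcs. The polyhedral statement for $\ell=1$ follows from Chopra's theorem [5].

**Theorem 3** *Let $G$ be series-parallel with $|V|\geq 2$, and let $k,\ell\ge1$ be integers. Let $x\in\mathbb Z^A_+$ satisfy $x(\delta^+(W))\ge k\ell$ whenever $\emptyset\ne W\subsetneq V$. Then $x$ is a sum of $k$ integer vectors $x^i$ such that $\lfloor x/k\rfloor\le x^i\le\lceil x/k\rceil$ and $x^i(\delta^+(W))\ge\ell$ for all these $W$.*

*Consequently, the inequalities $x(\delta^+(W))\ge\ell$ for $\emptyset\ne W\subsetneq V$, together with any nonnegative integer lower and upper bounds on the arcs, define a polytope with integer extreme points.*

**Proof.** We may assume that $G$ is full. We prove the first assertion with the additional requirement that, on each edge, the $x^i$ form a balanced split of its two capacities. For one edge, take the canonical split. For two parallel edges, merge them and apply induction and Lemma 4(b).

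Otherwise take $v,a,b$ and apply induction to $G'$ with the standard capacities. By Lemma 4(a), we can number the colours so that the split of $(\min\{\alpha,\beta\},\min\{\alpha',\beta'\})$ on $g$ is canonical. Use the canonical splits of $(\alpha,\alpha')$ on $av$ and of $(\beta,\beta')$ on $vb$.

The formulas for the canonical split are monotone. Hence, for each $i$, the values of $x^i$ on $g$ are the standard capacities derived from its values at $v$. So every dicut separating two nodes other than $v$ has $x^i$-capacity at least $\ell$.

The values on the two arcs entering $v$ form the canonical split of $(\alpha,\beta')$. In each colour, their sum is therefore at least $\lfloor(\alpha+\beta')/k\rfloor\ge\ell$. The same argument with $(\beta,\alpha')$ applies to the arcs leaving $v$.

For the second assertion, let $\bar x$ be an extreme point and apply the first assertion to an integer multiple $k\bar x$. All the $x^i$ lie in the polytope and have average $\bar x$, so they equal $\bar x$. □

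## 5 Concluding remarks

Theorem 1 shows that, for a fixed demand digraph, the dicut description holds on all series-parallel digraphs exactly when the integer packing property does, and it lists the demand digraphs concerned. The assumption on $G$ cannot be dropped, since the dicut description fails for the complete digraph on four nodes with all ordered pairs as demands [5].

Theorem 3 does not extend to proper terminal sets, even for $\ell=2$. Take the terminals $a,t_1,t_2,t_3$ and one further node $b$. For $j=1,2,3$, use bounds to fix $x(t_j,a)=2$ and $x(a,t_j)=x(b,t_j)=1$, and let $\xi_j=x(t_j,b)\in[0,1]$. There are no other arcs. Requiring capacity at least 2 on all dicuts that separate terminals amounts to $\xi_i+\xi_j\ge1$ for $i\ne j$. This system has the extreme point $(\frac12,\frac12,\frac12)$.

We leave open whether (1)–(2) is totally dual integral for demands of type I on series-parallel digraphs.
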